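# The optimal mesh exponent of shift-HSS preconditioned GMRES for a convection–diffusion saddle point problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, the best mesh dependence that GMRES can achieve with the generalized shift-HSS (SFHSS) preconditioner on a standard Dirichlet convection–diffusion saddle point problem. The convection coefficient is fixed and positive, the mesh size $h$ is sufficiently small, the preconditioner is applied exactly, and steps are counted for the worst right-hand side. For all parameters $\alpha>0$, $\beta\ge0$ giving a nonsingular preconditioner, halving the residual takes at least $h^{-1/2}|\log h|^{-4}$ steps. If $\alpha$ is a suitably large multiple of $h^{-1}$ and $\beta$ is at most a suitably small multiple of $h^2$, then $O(h^{-1/2}|\log h|)$ steps suffice. The published Frobenius-norm choice of $\alpha$ needs at least order $h^{-3/4}$ steps, which is sharp up to a logarithm for such $\beta$.

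**Keywords:** shift-HSS preconditioner; saddle point problem; GMRES; lower bound; optimal parameters

**Mathematics Subject Classification:** 65F08, 65F10

## 1. Introduction

We study the saddle point system

$$\mathcal Ax=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=b,\tag{1.1}$$

where $A=H+S\in\mathbb R^{n\times n}$, $H$ is symmetric positive definite, $S$ is skew-symmetric, and $B\in\mathbb R^{n\times m}$ has full column rank. A survey of such systems is given in [1].

Many solvers for (1.1) come from the Hermitian and skew-Hermitian splitting (HSS) [2] or from shift-splitting [3]. Motivated by the Uzawa-HSS method [4], Huang [5] combined the two in the SFHSS preconditioner

$$\mathcal P=\frac14\begin{pmatrix}\frac1\alpha(\alpha I+2H)(\alpha I+2S)&2B\\-2B^T&\beta B^TB\end{pmatrix}.\tag{1.2}$$

For $\beta=0$ this is a multiple of a constraint preconditioner [6]. The paper [5] gives sufficient conditions for convergence of the stationary iteration, together with eigenvalue bounds. Adapting the Frobenius-norm argument of [7], it recommends a very small $\beta$ and

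$$\alpha_{exp}=2\big(\|HS\|_F^2/n\big)^{1/4}.\tag{1.3}$$

On a convection–diffusion problem [5, Example 5.2], it reports three to five GMRES steps on grids up to $128\times128$, for one particular exact solution. This raises two questions: can any parameters give mesh-independent convergence, and is (1.3) close to the best choice?

Mesh dependence has been studied for related methods. Benzi, Gander and Golub [8] optimized HSS for the div–grad form of Poisson's equation by Fourier analysis. Bertaccini et al. [9] obtained mesh-independent rates for scalar convection–diffusion by replacing the identity shift with an elliptic preconditioner. Chen and Greif [10] proved GMRES upper bounds for block-preconditioned nonsymmetric saddle point systems. To our knowledge, no lower bound on the mesh dependence of (1.2) has been published. With Dirichlet conditions, $H$, $S$ and the constraint projector do not commute, and eigenvalues alone do not determine GMRES convergence [11].

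We answer both questions for [5, Example 5.2], with its actual boundary conditions, a fixed convection coefficient and worst-case right-hand sides. As $h\to0$, the best iteration count over all parameters is $h^{-1/2}$ up to logarithms, whereas (1.3) costs at least order $h^{-3/4}$. Thus the parameter rule of [5] can be improved by the factor $h^{-1/4}$, up to logarithms, and no tuning reduces the exponent further.

The upper bound uses the standard resolvent-integral approach; see [12]. For the lower bound we construct right-hand sides whose *preconditioned* Krylov vectors stay away from the boundary, although $\mathcal P^{-1}$ is nonlocal. Support arguments are classical for unpreconditioned methods [13], and the amplifying polynomial we use is familiar from complexity theory [14]. For $\alpha$ between $h^{-1/2}$ and $h^{-1}$ we also need a holomorphic cut-off, in the spirit of the passage from quasimodes to resonances [15].

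Section 2 fixes the problem and notation. Section 3 proves the upper bound. Section 4 constructs the localized right-hand sides, and Section 5 combines them into the lower bound.

## 2. The model problem and the SFHSS preconditioner

Fix $q>0$ and put $N=l+1=1/h$. Define the $l\times l$ matrices

$$T=N^2\operatorname{tridiag}(-1-\tfrac{qh}2,\,2,\,-1+\tfrac{qh}2),\qquad F=N\operatorname{tridiag}(-1,1,0),$$

and let

$$A=I_2\otimes(I_l\otimes T+T\otimes I_l),\qquad B=\begin{pmatrix}I_l\otimes F\\F\otimes I_l\end{pmatrix}.\tag{2.1}$$

**All results below concern (2.1) with $N\ge N_0(q)$.** The positive constants $c,C$ depend only on $q$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Vector norms are Euclidean.

On each velocity component, $H$ is the five-point Laplacian and $S$ is $q$ times the sum of the two centered differences. Hence

$$16I\preceq H\preceq8N^2I,\qquad\|S\|\le2qN,\qquad\|Su\|^2\le2q^2u^*Hu,\qquad B^TB\succeq I.\tag{2.2}$$

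The third bound holds because a centered difference is the mean of two one-sided differences. The fourth follows from $\|F^{-1}\|\le1$.

Set

$$a=\frac\alpha2,\qquad\delta=\frac\beta2,\qquad\omega=\frac Na+\delta N^2,\qquad R=aI+\frac{HS}a,\qquad\mathcal R=\operatorname{diag}(R,\delta B^TB).$$

Then $2\mathcal P=\mathcal A+\mathcal R$, and its $(1,1)$-block is $M=(aI+H)(aI+S)/a$. We call $(\alpha,\beta)$ *admissible* if $\alpha>0$, $\beta\ge0$ and $\mathcal P$ is nonsingular. Put

$$X=I+\mathcal R\mathcal A^{-1},\qquad K=X^{-1}=\mathcal A(2\mathcal P)^{-1},$$

where $K$ is defined for admissible parameters.

Let $\mathbb P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. Right-preconditioned GMRES with zero initial guess has residual norm $\min_{p\in\mathbb P_k}\|p(K)b\|$ at step $k$. For $0<\varepsilon\le1/2$ define

$$\mathrm{IT}_\varepsilon(\alpha,\beta)=\min\Big\{k:\ \min_{p\in\mathbb P_k}\|p(K)b\|\le\varepsilon\|b\|\ \text{ for all }b\in\mathbb R^{n+m}\Big\}.$$

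## 3. Convergence analysis of preconditioned GMRES

We first bound the resolvent of $X-I$ away from the set

$$V=\Big\{\frac a{t+is}:\ t\ge16,\ s^2\le2q^2t\Big\}\cup\{0\}.$$

**Lemma 3.1.** There is $C_0=C_0(q)\ge1$ such that, if $1\le a\le N^2$, $|z|\ge1/10$ and $\Delta:=\operatorname{dist}(z,V)\ge C_0\omega$, then $\mathcal R\mathcal A^{-1}-zI$ is nonsingular and its inverse has norm at most $N^C$.

*Proof.* Put $\theta=1/z$, $\lambda=a\theta$ and $Z=A-\theta R$. Since $0\in V$, we have $|\theta|\omega\le1/C_0$. Also $|\lambda|\le10N^2$, so $\|Z\|\le CN^2$. The required inverse is $-\theta\mathcal A(\mathcal A-\theta\mathcal R)^{-1}$, so we consider

$$Zu+Bv=f,\qquad-B^Tu-\theta\delta B^TBv=g.$$

Use indices $0,1$ for the decomposition $\ker B^T\oplus\operatorname{range}B$. The second equation gives $u_1=-B(B^TB)^{-1}g-\theta\delta Bv$. For large $C_0$ we have $\|\theta\delta Z_{11}\|\le1/2$. Eliminating $u_1$ and $Bv$ leaves an equation for $u_0$ with matrix

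$$\Sigma=Z_{00}+\theta\delta Z_{01}(I-\theta\delta Z_{11})^{-1}Z_{10}.$$

By (2.2), every factor in this elimination has norm at most $N^C$. It therefore suffices to prove $\|\Sigma^{-1}\|\le N/|\theta|$.

Let $u\in\ker B^T$ be a complex unit vector, with $t=u^*Hu$ and $is=u^*Su$. From (2.2),

$$|u^*HSu|\le CNt,\qquad\|Zu\|+\|Z^*u\|\le CN\sqrt t+2|\lambda|\le CN\sqrt{t+|\lambda|}.$$

Consequently, with $C$ independent of $C_0$,

$$|u^*\Sigma u-(t+is-\lambda)|\le C|\theta|\omega(t+|\lambda|).\tag{3.1}$$

The point $z'=a/(t+is)$ lies in $V$, and $|t+is-\lambda|=|\theta|\,|t+is|\,|z-z'|$. Since $|z|\ge\Delta$ and $|z-z'|\ge\Delta$,

$$t+|\lambda|\le|t+is|\Big(2+\frac{|z-z'|}{|z|}\Big)\le\frac{3|t+is-\lambda|}{|\theta|\Delta}.$$

For large $C_0$, this and (3.1) give

$$|u^*\Sigma u|\ge\tfrac16|\theta|\Delta(t+|\lambda|)\ge|\theta|/N.\qquad\square$$

**Theorem 3.1.** There are $c,C>0$ such that, if $CN\le\alpha\le N^2$ and $0\le\beta\le cN^{-2}$, then $(\alpha,\beta)$ is admissible and

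$$\mathrm{IT}_\varepsilon(\alpha,\beta)\le C\sqrt\alpha\,\log(N/\varepsilon).$$

*Proof.* Put $a'=a+q^2+2$, $w_0=\sqrt{(q^2+2)/a'}$ and $w_1=q/\sqrt{a'}$. Consider the disc

$$\mathbb D=\{w:|1-w|^2\le1-2w_1\}=\{w:\Re w\ge w_1+|w|^2/2\}.$$

Since $w_0-w_1\asymp a^{-1/2}$, we have

$$(1-w_0)^2\le(1-2w_1)e^{-c/\sqrt a}.\tag{3.2}$$

In particular $w_0$ is interior to $\mathbb D$. Define $\lambda(w)=a'(w_0^2-w^2)$ and $z(w)=a/\lambda(w)$. The map $z$ is injective on $\mathbb D$, with $z(w_0)=\infty$ and $z(1)=-1$. On $\mathbb D$ we have $|z|\ge1/10$ and $|\lambda|\le Ca|w|^2$.

We claim that $\operatorname{dist}(z(w),V)\ge c$ on $\mathbb D$. Given $t\ge16$ and $s^2\le2q^2t$, write $q^2+2-t-is=a'\mu^2$. The inequality $s^2\le4q^2(t-2)$ is equivalent to $|\Re\mu|\le w_1$. Thus both $|w\pm\mu|$ are at least $|w|^2/2$, and the larger is at least $|w|$. Hence

$$|t+is-\lambda|=a'|w^2-\mu^2|\ge a'|w|^3/2\ge c|w||\lambda|.$$

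The triangle inequality and $|w|\le2$ now give $|t+is-\lambda|\ge c|w||t+is|$. Therefore

$$\Big|z-\frac a{t+is}\Big|=\frac{a|t+is-\lambda|}{|\lambda||t+is|}\ge\frac c{|w|}\ge c,$$

which proves the claim.

The hypotheses make $\omega$ as small as we wish, so Lemma 3.1 applies throughout $z(\mathbb D)$. Taking $z=-1$ shows that $X$, and hence $\mathcal P$, is nonsingular. The curve $\Gamma=1+z(\partial\mathbb D)$ encloses the spectrum of $X$ but not the origin. Its length is at most $N^C$, because $|w\pm w_0|\ge c/\sqrt a$ on $\partial\mathbb D$.

For $\eta=1/(1+z(w))$ we have $1-\eta=a/(a'(1-w^2))$. The numbers $1/(1\pm w)$ have sum $2/(1-w^2)$ and product $1/(1-w^2)$. So

$$\pi_k(\eta)=(1-w)^{-k}+(1+w)^{-k}$$

is a real polynomial of degree at most $k$ in $\eta$. It satisfies $\pi_k(0)\ge(1-w_0)^{-k}$, and $|\pi_k|\le2(1-2w_1)^{-k/2}$ for $w\in\partial\mathbb D$. Cauchy's formula on $\Gamma$ and (3.2) yield

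$$\|\pi_k(K)\|/\pi_k(0)\le N^Ce^{-ck/\sqrt a}.\qquad\square$$

## 4. Localized right-hand sides

From now on the parameters are admissible. A *patch* consists of the grid points within $N/10$ steps, in each coordinate, of one of the centers $(\lfloor iN/4\rfloor,\lfloor iN/4\rfloor)$, $i=1,2,3$. The three patches are disjoint and far from the boundary. A real vector $b$ is *$k$-localized* if $b,Kb,\dots,K^kb$ are all supported in one patch. Each construction below works in any of the patches.

Take Fourier transforms about the center of the patch, with frequency $\xi\in[-\pi N,\pi N]^2$ and $r=|\xi|$. Away from the boundary, $H$ and $S$ are convolutions with symbols $t$ and $is$, where

$$t=4N^2\big(\sin^2\tfrac{h\xi_1}2+\sin^2\tfrac{h\xi_2}2\big),\qquad s=qN(\sin h\xi_1+\sin h\xi_2).$$

They satisfy

$$r^2/4\le t\le r^2,\qquad s^2\le2q^2t,\qquad|\partial_rt|\le2r,\qquad|\partial_rs|\le2q.\tag{4.1}$$

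The symbol of $B$ is $(D_1,D_2)^T$, where $D_j=N(1-e^{-ih\xi_j})$ and $|D_1|^2+|D_2|^2=t$. Put

$$\hat A=t+is,\qquad\hat R=a+its/a,\qquad\hat M=(a+t)(a+is)/a.$$

**Lemma 4.1.** Let $G\not\equiv0$ be a real polynomial in $t$ and $is$ of total degree at most $N/12$, and let $p\in\mathbb P_k$.

(i) If $\hat M^k$ divides $G$, there is a $k$-localized unit vector $b$, independent of $p$, with

$$\|p(K)b\|^2=\int|p(\hat A/\hat M)|^2\,d\nu,$$

where $\nu$ is the probability measure proportional to $t|G|^2d\xi$.

(ii) If $\delta>0$ and $(1+\delta\hat M)^k$ divides $G$, there is such a vector with

$$\|p(K)b\|^2\ge\int\frac{|p(1/(1+z))|^2}{1+t\delta^2|z|^{-2}}\,d\nu.$$

Here $\nu$ is the probability measure proportional to $t^2|G|^2d\xi$, and $z(\xi)$ is any measurable root of $z^2-\delta\hat Az+\delta\hat R=0$.

*Proof.* (i) Before normalization, take $\hat b=G(\bar D_2,-\bar D_1,0)$. For $0\le j<k$, the function $\hat x_j=\hat A^j\hat M^{-j-1}\hat b$ is a trigonometric polynomial with real coefficients, and $x_j$ is supported in the patch. Its pressure is zero and its velocity lies in $\ker B^T$. Hence $2\mathcal Px_j$ and $\mathcal Ax_j$ have transforms $(\hat A/\hat M)^j\hat b$ and $(\hat A/\hat M)^{j+1}\hat b$. Induction and Parseval's identity give (i).

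(ii) Take $\hat b=(0,0,tG)$. Away from the boundary, $\mathcal A$ and $2\mathcal P$ map $(D_1\phi,D_2\phi,\psi)$ to $(D_1f,D_2f,tg)$. The maps $(\phi,\psi)\mapsto(f,g)$ have the respective matrices

$$\begin{pmatrix}\hat A&1\\-1&0\end{pmatrix},\qquad\begin{pmatrix}\hat M&1\\-1&\delta\end{pmatrix}.$$

The second has determinant $1+\delta\hat M$. By divisibility, $k$ successive preconditioner solves therefore stay in the patch. So $p(K)b$ has transform $(D_1f,D_2f,tg)$ with $(f,g)^T=p(\hat K)(0,G)^T$, where

$$\hat K=\frac1{1+\delta\hat M}\begin{pmatrix}1+\delta\hat A&\hat R\\-\delta&1\end{pmatrix},\qquad\hat K^{-1}=I+\begin{pmatrix}0&-\hat R\\\delta&\delta\hat A\end{pmatrix}.$$

We have $z\ne0,-1$, and $(\delta/z,1)$ is a left eigenvector of $\hat K$ for $1/(1+z)$. Thus $\delta f/z+g=p(1/(1+z))G$. Finally,

$$t^2|\delta f/z+g|^2\le(1+t\delta^2|z|^{-2})(t|f|^2+t^2|g|^2),$$

and Parseval's identity completes the proof. □

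We need two estimates for polynomials in one variable. Let $\nu$ be a probability measure. A function $y\ge0$ on a set $E$ is called *$(\Lambda,C_1)$-spread* if

$$\nu\{\xi\in E:y\le C_1\}\ge0.9,\qquad\int_1^\Lambda g(x)\frac{dx}{x^2}\le C_1\int_Eg(y)\,d\nu\tag{4.2}$$

for all continuous $g\ge0$.

**Lemma 4.2.** Let $U$ be a real polynomial of degree at most $d$, where $d\ge1$.

(i) If $y$ is $(\Lambda,C_1)$-spread and $d\le c(C_1)\Lambda$, then $\int_E|U(y^2)|\,d\nu\ge0.8|U(0)|$.

(ii) If $0\le x_0<1$, then

$$\max_{[0,1]}|U|\le\frac{8d^2}{1-x_0}\exp\Big(2d\sqrt{\frac{x_0}{1-x_0}}\Big)\int_{x_0}^1|U|.$$

*Proof.* (i) We may assume that $U(0)=1$ and that the integral is at most $1$. Put $Q(x)=(U(x^2)-1)/x^2$ and $Q_*=\max_{|x|\le\Lambda/2}|Q|$. By (4.2), $\int_1^\Lambda|Q|\le C_1+1$.

The trigonometric polynomial $Q(\Lambda\cos\varphi)\sin\varphi$ has degree less than $2d$. Bounding each Fourier coefficient by its mean modulus gives

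$$Q_*\le\frac{3d}\Lambda\int_0^\Lambda|Q|\le\frac{3d}\Lambda(Q_*+C_1+1).$$

If $d/\Lambda$ is small enough, it follows that $U(x^2)\ge0.9$ for $0\le x\le C_1$. Now use the first condition in (4.2).

(ii) Markov's inequality [16] states that $\max_I|U'|\le2d^2|I|^{-1}\max_I|U|$ on an interval $I$. It gives $\max_I|U|\le8d^2|I|^{-1}\int_I|U|$. Take $I=[x_0,1]$. By Chebyshev's growth inequality [16], passing to $[0,1]$ costs at most the factor $T_d(1+2\tau)\le e^{2d\sqrt\tau}$, where $T_d$ is the Chebyshev polynomial and $\tau=x_0/(1-x_0)$. □

To apply this to complex arguments, factor a polynomial $P$ of degree at most $d$ and use $|1-\zeta|\ge|1-|\zeta||$. For each $\eta_*\in\mathbb C$ this gives a real polynomial $U\ge0$ of degree at most $2d$ such that

$$U(0)=1,\qquad|P(\eta)|^2\ge|P(\eta_*)|^2\,U(|\eta-\eta_*|)\quad(\eta\in\mathbb C).\tag{4.3}$$

Next we define the polynomials from which $G$ is built. The Fejér polynomial $\Phi_j$, of degree $j-1$, is given by $\Phi_j(\sin^2\varphi)=\sin^2(j\varphi)/(j\sin\varphi)^2$. On $[0,1]$ it satisfies

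$$\max(0,1-j^2x)\le\Phi_j(x)\le\min\big(1,(j^2x)^{-1}\big).\tag{4.4}$$

For $1\le\sigma,\tau\le N$, take $j=\lceil CN/\sigma\rceil$ and $j'=\lceil CN/\tau\rceil$ with $C$ large, and put

$$Y_{\sigma,\tau}=\Big[1-\Phi_j\Big(\frac{a+t}{a+8N^2}\Big)\Big]\Big[1-\Phi_{j'}\Big(\frac{a^2+s^2}{a^2+4q^2N^2}\Big)\Big].$$

This polynomial is divisible by $\hat M$ and has degree at most $CN(\sigma^{-1}+\tau^{-1})$. By (4.4),

$$0\le Y_{\sigma,\tau}\le1,\qquad|Y_{\sigma,\tau}/\hat M|\le C\sigma^{-2},\tag{4.5}$$

$$Y_{\sigma,\tau}\ge0.9\quad\text{if }a+t\ge\sigma^2\text{ and }a^2+s^2\ge\tau^2.\tag{4.6}$$

The amplifying polynomial

$$Q_k(x)=\sum_{i=k}^{2k-1}\binom{2k-1}ix^i(1-x)^{2k-1-i}$$

is divisible by $x^k$. It is a binomial tail probability, so $0\le Q_k(x)\le\min(1,(4x)^k)$ on $[0,1]$, and $Q_k\ge1/2$ on $[1/2,1]$.

Finally, the weight

$$\Psi=\sum_{1\le j\le N/100}j^{3/2}\,\Phi_j\Big(\frac t{8N^2}\Big)^2\asymp N^{5/2}(1+r)^{-5/2}\tag{4.7}$$

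has degree at most $N/50$. The estimate follows from (4.4) by splitting the sum at $j\asymp N/(1+r)$.

Our first right-hand side is smooth and divergence-free.

**Lemma 4.3.** If $1\le d\le c\min(\sqrt a,N)$, there is a $d$-localized unit vector $b_0$ such that

$$\|p(K)b_0\|^2\ge0.8\quad(p\in\mathbb P_d),\qquad\|K^db_0\|\le(Cd^2/a)^d.$$

*Proof.* Let $\sigma=C_2d\le\min(\sqrt a,N)$, where $C_2\ge2$ is chosen below. Use Lemma 4.1(i) with

$$G=Q_d(Y)\Psi,\qquad Y=Y_{\sigma,\sigma}\,\Phi_{\lfloor N/\sigma\rfloor}\Big(\frac t{8N^2}\Big).$$

The degree of $G$ is at most $CN/C_2+N/50$, and $Y\ge1/2$ for $r\le\sigma$. By (4.7), the density of $\nu$ is at most $C(1+r)^{-3}$ everywhere and at least $cr^{-3}$ for $1\le r\le\sigma$.

Put $\eta=\hat A/\hat M$. By (4.1), $a|\eta|\le C(1+r^2)$ everywhere. For $1\le r\le\sigma$ we have $a|\eta|\asymp r^2$ and $|\partial_r\eta|\le C|\eta|/r$.

Let $y=c\sqrt{a|\eta|}$, scaled so that $y\le1$ at $r=1$. On each ray, $y$ covers an interval $[1,c\sigma]$. Thus, for $g\ge0$,

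$$\int_1^{c\sigma}g(x)\frac{dx}{x^2}\le\int_1^\sigma g(y)\frac{|\partial_ry|}{y^2}\,dr\le C\int_1^\sigma g(y)\,r^{-3}\,r\,dr.$$

Integrate over the angle, and note that $\nu\{r>r_0\}\le C/r_0$. This shows that $y$ is $(c\sigma,C)$-spread, with constants independent of $C_2$. For large $C_2$, the degree condition of Lemma 4.1 holds, and (4.3) and Lemma 4.2(i) give the first assertion.

For the second, (4.4) gives $|\eta|^dQ_d(Y)\le(4|\eta|Y)^d\le(C\sigma^2/a)^d$. Moreover $\int t\Psi^2\le C\int tG^2$. □

The second right-hand side is oscillatory and divergence-free. Write $\rho=a/N$.

**Lemma 4.4.** Let $a\le N$ and $1\le k\le c\sqrt N$. There is a $k$-localized unit vector $b_1$ such that every $p\in\mathbb P_k$ has the following properties.

(i) If $k\le cN/\max(a,\sqrt N)$, then $\|p(K)b_1\|^2\ge1/2$.

(ii) If $a\ge\sqrt N$, then $\max_{|\eta|\le\rho}|p(\eta)|\le N^Ce^{Ck\rho}\|p(K)b_1\|$.

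*Proof.* Use Lemma 4.1(i) with $G=Q_k(Y_{\sqrt N,\sqrt N})$, which has degree at most $Ck\sqrt N$. Introduce

$$\mu=\mu_1+i\mu_2=\tfrac12(e^{ih\xi_1}+e^{ih\xi_2}),\qquad t=4N^2(1-\mu_1),\qquad s=2qN\mu_2.$$

For uniformly distributed $\xi$, the law of $\mu$ is rotation invariant and $|\mu|=|\cos(h(\xi_1-\xi_2)/2)|$. Its density on the unit disc is therefore

$$\varpi(\mu)=\big(\pi^2|\mu|\sqrt{1-|\mu|^2}\big)^{-1}\ge2/\pi^2.$$

In these coordinates the density of $\nu$ is at most $C\varpi$. By (4.6), it is at least $c(1-\mu_1)$ where $t\ge N$ and $a^2+s^2\ge N$.

With $\eta_0=a/(a+is)$ we have

$$\eta=\frac{\hat A}{\hat M}=\frac a{a+t}+\frac{t-a}{t+a}\,\eta_0,\qquad\eta_0+\bar\eta_0=2|\eta_0|^2.$$

For fixed $t$, the expression $|p(\eta)|^2$ is symmetric in $\eta_0,\bar\eta_0$ and has degree at most $k$ in each. Hence

$$|p(\eta)|^2=U_t(|\eta_0|^2),\qquad\deg U_t\le k,\qquad U_t(0)=p\Big(\frac a{a+t}\Big)^2.\tag{4.8}$$

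(i) Fix a constant $\epsilon>0$ such that $\mathcal E=\{\epsilon\le|\mu_1|\le1-\epsilon\}$ has $\nu$-measure at least $0.9$. On $\mathcal E$ we have $t\ge4\epsilon N^2$ and $|\eta|\ge c_1\rho$ for some $c_1>0$.

A factor $1-\eta/\eta_i$ of $p$ with $|\eta_i|\le c_1\rho/2$ has modulus at least one on $\mathcal E$. In bounding $\int_{\mathcal E}|p|^2d\nu$ from below, we may therefore delete all such factors. The remaining polynomial is real and satisfies $U_t(0)\ge(1-C/N)^{2k}\ge0.9$ on $\mathcal E$.

Condition on a value of $\mu_1$ occurring in $\mathcal E$, and let $s_0=\max(a,\sqrt N)$. On $|\mu_2|\le\sqrt\epsilon/2$, the conditional density of $\mu_2$ is at most $C$, and it is at least $c$ if also $|s|\ge s_0$. The function

$$y=\frac{q\sqrt\epsilon\,N}{|a+is|}$$

is proportional to $|\eta_0|$ and satisfies $y^{-2}|dy/d\mu_2|\le C$. It covers $[1,cN/s_0]$ as $s$ runs from $s_0$ to $q\sqrt\epsilon N$. It exceeds $x\ge1$ with conditional probability at most $C/x$. So $y$ is $(cN/s_0,C)$-spread. Lemma 4.2(i) and (4.8) give

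$$\|p(K)b_1\|^2\ge0.9\cdot0.8\cdot0.9>1/2.$$

(ii) Now the density of $\nu$ is at least $c$ on $|\mu_1|,|\mu_2|\le1/2$. Thus, for some $t\in[2N^2,6N^2]$,

$$\int_0^{qN}|p(\eta)|^2ds\le CN\|p(K)b_1\|^2.$$

Substitute $x=a^2/(a^2+s^2)$, for which $|dx/ds|\le1$, and apply Lemma 4.2(ii) to $U_t$ with $x_0=\rho^2/(\rho^2+q^2)$. This gives $|p|\le N^Ce^{k\rho/q}\|p(K)b_1\|$ on the whole circle

$$\Big|\eta-\frac12\Big|=\frac{t-a}{2(t+a)}.$$

The disc $|\eta|\le\rho$ lies inside the concentric circle with $1+C\rho$ times this radius. By the maximum principle, enlarging the circle costs at most the factor $(1+C\rho)^k$. □

The third right-hand side excites the pressure. Put $\Lambda=\min(\sqrt N,\sqrt{a\delta N})$.

**Lemma 4.5.** There is $C_*=C_*(q)\ge1$ with the following property. Let $\sqrt N\le a\le N$, $\Lambda\ge C_*$ and $1\le k\le c\sqrt N$. Then there are a $k$-localized unit vector $b_2$ and a measure of mass at most one on $\{|\eta|\le\rho/10\}$, with $L^2$-norm $\|\cdot\|_*$, such that:

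(i) $\|p(K)b_2\|\ge0.99\|p\|_*$ for $p\in\mathbb P_k$;

(ii) $\|P\|_*^2\ge0.8$ for $P\in\mathbb P_d$ with $1\le d\le c\Lambda$;

(iii) $\max_{|\eta|\le4/(\delta N^2)}|P(\eta)|\le N^Ce^{Cd/\Lambda}\|P\|_*$ for $P\in\mathbb P_d$ with $1\le d\le N$.

*Proof.* Let $\sigma=C_3N/\Lambda$. We choose $C_3$ large and then $C_*$ much larger. Thus $\sqrt N\le\sigma\le N$ and $\delta\sigma^2\ge C_3^2/\rho$. Define

$$Y'=Y_{\sigma,\sqrt N}\,\frac{1+\delta\hat M}{\delta\hat M},\qquad Y=\frac{|Y'|^2}{1.05^2},\qquad G=Q_k(Y)\Psi.$$

These are real polynomials in $t$ and $is$. By (4.5), $|Y'-Y_{\sigma,\sqrt N}|\le0.05$. So $0\le Y\le1$, and $Y\ge1/2$ on $E=\{r\ge2\sigma\}$.

Since $\deg G\le Ck\sqrt N+N/50$, Lemma 4.1(ii) applies. By (4.7), the density of $\nu$ is at most $C/(Nr)$ everywhere and at least $c/(Nr)$ on $E$.

On $E$, (4.1) gives $|\hat R|+r|\partial_r\hat R|\le Ct/\rho$. Hence $\psi=\hat R/(\delta\hat A^2)$ satisfies $|\psi|+r|\partial_r\psi|\le C/C_3^2$. Choose

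$$z=\tfrac12\delta\hat A\big(1+\sqrt{1-4\psi}\big),\qquad\eta=\frac1{1+z}.$$

Then, on $E$,

$$|z|\ge\frac{\delta t}2,\qquad|\eta|\asymp\frac1{\delta r^2},\qquad|\eta|\le\frac\rho{10},\qquad|\partial_r\eta|\le\frac{C|\eta|}r.\tag{4.9}$$

Define $\|P\|_*^2=\int_E|P(\eta)|^2d\nu$. Since $t\delta^2|z|^{-2}\le4/N$ on $E$, assertion (i) follows.

For (ii), put $y=c\sqrt{\delta N^2|\eta|}\asymp N/r$, scaled so that $y\le1$ at $r=3N$. On each radial segment $2\sigma\le r\le3N$, it covers $[1,c\Lambda]$ and satisfies $y^{-2}|\partial_ry|\le C/N$. Also $\nu\{r\le r_0\}\le Cr_0/N$. Thus $y$ is $(c\Lambda,C)$-spread, and (4.3) and Lemma 4.2(i) apply.

For (iii), fix $|\eta_*|\le4/(\delta N^2)$. By (4.9), for a suitable constant $C$, the function $x=C\delta N^2\Lambda^{-2}|\eta-\eta_*|$ has a bounded Lipschitz constant on each such segment. It covers $[x_0,1]$, where $x_0\le C\Lambda^{-2}\le1/2$. Apply (4.3) in the variable $x$ and integrate over the angle. This gives

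$$|P(\eta_*)|^2\int_{x_0}^1U\le CN\|P\|_*^2$$

for some $U\ge0$ of degree at most $2d$ with $U(0)=1$. Lemma 4.2(ii) finishes the proof. □

## 5. A lower bound for all parameters

**Theorem 5.1.** For every admissible $(\alpha,\beta)$ and every $0<\varepsilon\le1/2$,

$$\mathrm{IT}_\varepsilon(\alpha,\beta)\ge\max\Big\{\frac{\sqrt N}{\log^4N},\ c\min(\sqrt\alpha,N)\Big\}.$$

*Proof.* The second bound follows from Lemma 4.3. For the first, put $L=\log N$ and $k=\lfloor\sqrt N/L^4\rfloor$. We must find a real $b$ with $\|p(K)b\|>\|b\|/2$ for all $p\in\mathbb P_k$.

Lemma 4.3 supplies $b$ when $a\ge N$, and Lemma 4.4(i) does so when $a\le c\sqrt NL^4$. We may therefore assume

$$cL^4\le\kappa\le\sqrt N,\qquad\text{where }\kappa=a/\sqrt N=\sqrt{a\rho}.$$

All $o(\cdot)$ terms below refer to $N\to\infty$ and are uniform in $a$, $\delta$ and $p$. The vectors $b_0,b_1,b_2$ are placed in different patches.

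Take $b_1$ from Lemma 4.4. Since $k\rho\le\kappa/L^4$, there is an integer $d_1$ with $L\le d_1\le C\kappa/L^3$ such that

$$\max_{|\eta|\le\rho}|p|\le e^{d_1}\|p(K)b_1\|\qquad(p\in\mathbb P_k).\tag{5.1}$$

Let $P$ be the Taylor polynomial of $p$ of degree $d_1$ at zero. Cauchy's estimates give

$$\max_{|\eta|\le\rho/10}|p-P|\le N^{-1}\|p(K)b_1\|.\tag{5.2}$$

**Case 1: $\delta N^2\ge a/L^4$.** Here $\Lambda\ge\kappa/L^2$, so $d_1=o(\Lambda)$. Take $b_2$ from Lemma 4.5 and set $b=b_2+b_1/10$.

Suppose that $\|p(K)b\|\le\|b\|/2$. Since the patches are disjoint, $\|p(K)b_2\|\le0.51$ and $\|p(K)b_1\|\le6$. But (5.2) and Lemma 4.5(i),(ii) give

$$\|p(K)b_2\|\ge0.99\,(\|P\|_*-6/N)>0.8,$$

a contradiction.

**Case 2: $\delta N^2<a/L^4$.** Put $w=\max(40,2C_0)\,\omega$, so that

$$40/\rho\le w\le Ca/L^4.$$

Take $b_2$ from Lemma 4.5 if $\Lambda\ge C_*$, and put $b_2=0$ otherwise. For $p\in\mathbb P_k$ write

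$$\Theta_p=\max\{1,\|p(K)b_1\|,\|p(K)b_2\|\},\qquad m_p=\max_{|\eta|\le4/w}|p(\eta)|.$$

*Step 1: a bound for $p$ near zero.* We claim that

$$m_p\le\Theta_p\exp\big(CL+CL^{-3}\sqrt{a/w}\big).\tag{5.3}$$

If $\Lambda<C_*$, then $w\asymp1/\rho$ and $\kappa\asymp\sqrt{a/w}$, so (5.1) proves the claim.

If $\Lambda\ge C_*$, note that $a\delta N<\kappa^2/L^4\le N$. Hence $\Lambda^2=\rho\,\delta N^2$ and $\delta N^2\le w\le C\delta N^2$. It follows that $d_1/\Lambda\le CL^{-3}\sqrt{a/w}$. By (5.2) and Lemma 4.5(i), $\|P\|_*\le2\Theta_p$. Lemma 4.5(iii) and (5.2) now give (5.3).

*Step 2: a bound for functions of $X$.* Put $W=3wL$ and $\Omega=\Omega_1\cup\Omega_2$, where

$$\Omega_1=\{-w\le\Re\zeta\le W,\ |\Im\zeta|\le w\},\qquad\Omega_2=\{W\le\Re\zeta\le a,\ |\Im\zeta|\le a\}.$$

Every $z\in V$ satisfies

$$\Re z\ge0,\qquad|z|\le a/16,\qquad|\Im z|\le C(\Re z)^{3/2}/\sqrt a.$$

If $\Re z\le2W$, the last bound gives $|\Im z|\le CwL^{-1/2}=o(w)$. Consequently, for every $z\in V$, the disc of radius $w/2$ about $1+z$ lies in the interior of $\Omega$.

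By Lemma 3.1, the spectrum of $X$ lies in the interior of $\Omega$, and its resolvent has norm at most $N^C$ on $\partial\Omega$. For every $f$ holomorphic near $\Omega$ we therefore have

$$\|f(X)\|\le N^C\max_\Omega|f|.\tag{5.4}$$

*Step 3: a correction of the smooth vector.* Take $b_0$ from Lemma 4.3 with

$$d=\big\lfloor c_2\sqrt{a/W}\big\rfloor.$$

Choose the constant $c_2$ so small that $(4W)^d\|K^db_0\|\le e^{-d}$. Since $d\ge cL^{3/2}$, we have $L=o(d)$, and (5.3) gives $m_p\le\Theta_pe^{o(d)}$.

We control $K^jb_0$ only for $j\le d$, and $d$ may be much smaller than $k$. To control the higher powers, define

$$\vartheta(\zeta)=\tanh\frac\zeta{2w},\qquad\chi=1-(1-\vartheta^k)^d.$$

Both functions are holomorphic near $\Omega$. On $\Omega_1$ we have $|\vartheta|\le1$, and on $\Omega_2$ we have $|\vartheta-1|\le3N^{-3}$. Using also the Schwarz lemma on $|\zeta|\le w$, we obtain throughout $\Omega$

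$$|\vartheta|^j\le2\ \ (0\le j\le k),\qquad|\vartheta/\zeta|\le2/w,$$

$$|1-\vartheta^k|\le2,\qquad|\zeta(1-\vartheta^k)|\le4W,\qquad|\chi|\le2^d|\vartheta|^k.$$

Write $p(\eta)=\sum p_j\eta^j$ and $\tilde p(\eta)=\sum_{j\le d}p_j\eta^j$, so that $|p_j|\le m_p(w/4)^j$. Consider

$$\begin{aligned}f(\zeta)&=\zeta^d\big[\chi(\zeta)p(1/\zeta)-\tilde p(1/\zeta)\big]\\&=-\sum_{j\le d}p_j\zeta^{d-j}(1-\vartheta^k)^d+\sum_{d<j\le k}p_j\zeta^{d-j}\chi.\end{aligned}$$

This function is holomorphic near $\Omega$, because $\chi$ vanishes to order $k$ at zero. The $j$th term is bounded by $m_p2^{-j}(4W)^d$ in the first sum and by $2m_p2^{-j}w^d$ in the second. Thus $|f|\le4m_p(4W)^d$ on $\Omega$, and (5.4) yields

$$\|p(K)\chi(X)b_0-\tilde p(K)b_0\|=\|f(X)K^db_0\|\le N^Cm_pe^{-d}=o(1)\,\Theta_p.\tag{5.5}$$

*Step 4: the right-hand side.* Set

$$b=\chi(X)b_0+(b_1+b_2)/10.$$

This vector is real and does not depend on $p$. Applying (5.5) with $p=1$ gives $\|b\|^2\le1.02+o(1)$.

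Suppose that $\|p(K)b\|\le\|b\|/2$. The vectors $\tilde p(K)b_0$, $p(K)b_1$ and $p(K)b_2$ have disjoint supports, so (5.5) implies

$$\|\tilde p(K)b_0\|^2+\frac{\|p(K)b_1\|^2+\|p(K)b_2\|^2}{100}\le\big(0.51+o(1)\,\Theta_p\big)^2.$$

This first forces $\Theta_p\le6$, and then $\|\tilde p(K)b_0\|\le0.52$. Since $\tilde p\in\mathbb P_d$, this contradicts Lemma 4.3. □

**Corollary 5.1.** Let $0<\varepsilon\le1/2$.

(i) The optimum over all admissible parameters satisfies

$$\frac{\sqrt N}{\log^4N}\le\min_{\alpha,\beta}\mathrm{IT}_\varepsilon(\alpha,\beta)\le C\sqrt N\log(N/\varepsilon).$$

(ii) Whenever $(\alpha_{exp},\beta)$ is admissible, $\mathrm{IT}_\varepsilon(\alpha_{exp},\beta)\ge cN^{3/4}$. If $0\le\beta\le cN^{-2}$, the pair is admissible and $\mathrm{IT}_\varepsilon(\alpha_{exp},\beta)\le CN^{3/4}\log(N/\varepsilon)$.

*Proof.* For (i), combine Theorem 5.1 with Theorem 3.1 at $\alpha=CN$.

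For (ii), (2.2) gives $\|HS\|\le16qN^3$. At least half the rows of $HS$ contain an entry of modulus $qN^3/2$, which links two grid points two steps apart along an axis. Hence $\|HS\|_F^2/n\asymp N^6$ and $\alpha_{exp}\asymp N^{3/2}$. Apply the same two theorems. □

**Remark 5.1.** The convergence theorem of [5] assumes $\alpha^2>4|c|_{max}$, where $|c|_{max}=\max_{\|u\|=1}|\Re\,u^*HSu|$. The diagonal entry of $HS$ at the first grid point equals $qN^3$, so this assumption forces $\alpha>2\sqrt q\,N^{3/2}$. Every admissible pair satisfying it therefore needs at least $cN^{3/4}$ steps. The parameters that attain the exponent $1/2$ lie outside that range.

**Remark 5.2.** From a zero initial guess, the true residuals of the stationary SFHSS iteration, restarted GMRES and left-preconditioned GMRES all have the form $p(K)b$ with $p\in\mathbb P_k$. The lower bounds therefore hold for these methods too, when convergence is measured by $\|b-\mathcal Ax_k\|$.

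## 6. Conclusions

For the model problem (2.1) with fixed $q>0$, the worst-case step count of optimally tuned SFHSS-preconditioned GMRES grows like $h^{-1/2}$, up to logarithmic factors. This exponent is attained with $\alpha$ a large multiple of $h^{-1}$ and $\beta$ at most a small multiple of $h^2$. For the same $\beta$, the Frobenius-norm rule gives the exponent $3/4$.

These results are asymptotic, and the difficult right-hand sides depend on the parameters. They do not conflict with the small counts reported in [5] for a particular solution on moderate grids. The exact logarithmic factor and the dependence on $q$ remain open.

## References

1. M. Benzi, G. H. Golub, J. Liesen, Numerical solution of saddle point problems, *Acta Numer.*, **14** (2005), 1–137.
2. Z. Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603–626.
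3. Y. Cao, J. Du, Q. Niu, Shift-splitting preconditioners for saddle point problems, *J. Comput. Appl. Math.*, **272** (2014), 239–250.
4. A. L. Yang, Y. J. Wu, The Uzawa-HSS method for saddle-point problems, *Appl. Math. Lett.*, **38** (2014), 38–42.
5. Z. H. Huang, A generalized Shift-HSS splitting method for nonsingular saddle point problems, *AIMS Math.*, **7** (2022), 13508–13536.
6. C. Keller, N. I. M. Gould, A. J. Wathen, Constraint preconditioning for indefinite linear systems, *SIAM J. Matrix Anal. Appl.*, **21** (2000), 1300–1317.
7. Y. M. Huang, A practical formula for computing optimal parameters in the HSS iteration methods, *J. Comput. Appl. Math.*, **255** (2014), 142–149.
8. M. Benzi, M. J. Gander, G. H. Golub, Optimization of the Hermitian and skew-Hermitian splitting iteration for saddle-point problems, *BIT*, **43** (2003), 881–900.
9. D. Bertaccini, G. H. Golub, S. Serra Capizzano, C. Tablino Possio, Preconditioned HSS methods for the solution of non-Hermitian positive definite linear systems and applications to the discrete convection-diffusion equation, *Numer. Math.*, **99** (2005), 441–484.
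10. H. Chen, C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156.
11. A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.*, **17** (1996), 465–469.
12. M. Embree, How descriptive are GMRES convergence bounds?, arXiv:2209.01231.
13. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
14. I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, E. Viola, Bounded independence fools halfspaces, *SIAM J. Comput.*, **39** (2010), 3441–3462.
15. S. H. Tang, M. Zworski, From quasimodes to resonances, *Math. Res. Lett.*, **5** (1998), 261–272.
16. R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
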